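# A short proof of the 4/3 bound on the gap of cutting and skiving stock instances

Claude

*Autonomous unpublished manuscript*

### One explicit packing for the divisible case

**Abstract** An instance of the cutting stock problem (CSP) or the skiving stock problem (SSP) is called divisible if every item size divides the bin size. Martinovic (2022) stated that the additive integrality gap of such an instance is less than 4/3 for both problems. Earlier results on unit fractions imply slightly better constants. We give a short, self-contained proof of the bound 4/3 that treats both problems at once. After the usual merging of items, the large items are packed by a five-line rule, and the others are added greedily. The proof needs no estimate for primes or harmonic sums, no machine computation, and no previous bound on the gap.

**Keywords** Cutting stock problem · Skiving stock problem · Additive integrality gap · Divisible case · Unit fractions

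**Mathematics Subject Classification** 90C10 · 90C27 · 11D68

## 1 General introduction

An *instance* $E=(m,l,L,b)$ consists of a bin size $L$ and $m$ item types, where type $i$ has size $l_i>0$ and occurs $b_i\in\mathbb N$ times. The *load* of a bin is the total size of the items in it. Two problems are associated with these data:

- *Cutting stock problem (CSP)*: distribute all items over as few bins as possible, each with load at most $L$.
- *Skiving stock problem (SSP)*: form as many bins as possible, each with load at least $L$.

Their standard integer programs are due to Gilmore and Gomory (1961) and Zak (2003). This note concerns the quality of the LP relaxations in the *divisible case*, written $E\in\mathcal{DC}$, where every $L/l_i$ is an integer. We scale to $L=1$, so that all item sizes are unit fractions $1/q$ with $q\in\mathbb N=\{1,2,\dots\}$.

## 2 The additive integrality gap: definitions and earlier work

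Let $P_\le$ and $P_\ge$ be the sets of *patterns* $a\in\mathbb Z_+^m$ with $l^\top a\le1$ and $l^\top a\ge1$, respectively. The optimal values of the two problems are

$$
\begin{aligned}
z^{CSP}(E)&=\min\Big\{\sum_{a\in P_\le}x_a:\ \sum_{a\in P_\le}x_a\,a\ge b,\ x_a\in\mathbb Z_+\Big\},\\
z^{SSP}(E)&=\max\Big\{\sum_{a\in P_\ge}x_a:\ \sum_{a\in P_\ge}x_a\,a\le b,\ x_a\in\mathbb Z_+\Big\}.
\end{aligned}
$$

Allowing real $x_a\ge0$ gives the values $z^{CSP}_{LP}(E)$ and $z^{SSP}_{LP}(E)$.

**Definition 1** The *gaps* of $E$ are
$$\Delta^{CSP}(E)=z^{CSP}(E)-z^{CSP}_{LP}(E),\qquad \Delta^{SSP}(E)=z^{SSP}_{LP}(E)-z^{SSP}(E).$$

Multiplying the constraints by $l^\top$ gives the only fact about the relaxations that we need:
$$z^{SSP}_{LP}(E)\le l^\top b\le z^{CSP}_{LP}(E).\tag{1}$$

For general instances, recent preprints show that both gaps are unbounded (OpenAI 2026; Ripatti 2026). The divisible case has been studied in two lines of work.

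- *Cutting and packing.* Marcotte (1983) obtained the bound 2 for the CSP, and Rietz (2003) the bound 7/5. Martinovic and Scheithauer (2017) obtained 3/2 for the SSP. The strict bound 4/3 for both problems is the main result of Martinovic (2022, Theorems 4 and 5).
- *Number theory.* A problem of Erdős, Graham and Spencer asks for which $c$ unit fractions with sum at most $n-c$ can always be split into $n$ parts with sums at most 1. Sándor (1997) obtained $c=1/2$, Chen (2006) $c=1/3$, and Fang and Chen (2008) $c=2/7$. We quote these results from Zhang and Yuan (2013), who proved that a sum of at least $n+9/31$ can be split into $n$ parts with sums at least 1.

By (1), the bound 4/3 thus already follows from Chen's theorem for the CSP and from Zhang and Yuan's for the SSP. Our contribution is the proof, not the constant.

Martinovic's argument estimates the *total size* of the large items by means of $U(N)=\sum_{q=2}^N(t(q)-1)/q$, where $t(q)$ is the least prime factor of $q$. It uses a table of 23 values, five separately corrected cases, an explicit prime-counting estimate, a calculus argument, and the weaker gap bounds 2 and 3/2. As we recall them, the number-theoretic proofs of the constants below 1/2 also combine estimates of this type with finite calculations; we have not re-examined them.

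We do not estimate this total size at all. The proof has two parts:

- Two standard reductions, stated so that they serve both problems (→ Sect. 3).
- An explicit packing of the large items, from which both bounds follow (→ Sects. 4 and 5).

Several ingredients are not ours. Merging items, grouping the denominators $2j-1$ and $2j$, and inserting small items greedily all occur in Martinovic (2022) and in the well-known solution of Problem 5 of the 2014 International Mathematical Olympiad. Choosing a least loaded bin is the list scheduling rule of Graham (1966), applied to the SSP by Martinovic and Scheithauer (2017). The idea of starting an SSP solution from a CSP packing is taken from Martinovic (2022, Lemma 4). The step that we have not seen elsewhere is the packing in Lemma 1.

**Remark 1** Inequality (B) in the proof of Lemma 3 of Martinovic (2022) does not hold as printed. For $p=2$, it bounds the sum of the reciprocals of the even numbers up to $N$ by 2, although this sum is unbounded. The argument below does not use that lemma or any other cited result.

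## 3 Two reductions

For a finite multiset $A$ of unit fractions, called items, let $w(A)$ denote their sum.

**Definition 2** A pair $(A,n)$ with $n\in\mathbb N$ is *admissible* if $|w(A)-n|\ge1/3$. It is *solvable* if all items of $A$ can be distributed over $n$ bins, possibly empty, so that all loads are at most 1 or all loads are at least 1.

We will show that every admissible pair is solvable.

**Definition 3** The multiset $A$ is *irreducible* if it has no item of size 1 and no collection of two or more of its items sums to a unit fraction.

**Reduction 1** *It suffices to solve the admissible pairs $(A,n)$ with $n\ge2$ and $A$ irreducible.*

*Proof* Take an unsolvable admissible pair with as few items as possible. Clearly $n\ge2$. If $A$ has an item of size 1, remove it together with one bin. This preserves $w(A)-n$, so the smaller pair is solvable, and adding a bin of load exactly 1 solves $(A,n)$. If two or more items sum to a unit fraction, replace them by one item of that size. The smaller pair is again solvable, and undoing the replacement changes no load. Both cases contradict the choice of $(A,n)$, so $A$ is irreducible. □

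For $n\ge2$, call an item $1/q$ *large* if $q\le3(n-1)$, and *small* otherwise.

**Reduction 2** *Let $(A,n)$ be admissible with $n\ge2$. If the large items fit into $n$ bins with loads at most 1, then $(A,n)$ is solvable.*

*Proof* Start from such a packing and add the small items one at a time, each to a currently least loaded bin. Let $\mu$ and $M$ be the least and the greatest final load, and suppose that $\mu<1<M$.

A bin with load $M$ must have received a small item. Let $s$ be the size of the last one, so that $(n-1)s<1/3$. Just before this item was added, the load $M-s$ was minimal, and therefore $\mu\ge M-s$. Hence

$$
\begin{aligned}
w(A)&\le\mu+(n-1)M\le n\mu+(n-1)s<n+\tfrac13,\\
w(A)&\ge M+(n-1)\mu\ge nM-(n-1)s>n-\tfrac13 .
\end{aligned}
$$

This contradicts admissibility. Thus $M\le1$ or $\mu\ge1$. □

## 4 The CSP case: an explicit packing

Let $A$ be irreducible. If $d\ge2$ divides $q$, then $A$ has at most $d-1$ items of size $1/q$, because $d$ of them would sum to a unit fraction.

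For odd $k\ge7$, let $G_k$ consist of all items of size $1/k$ or $1/(k+1)$. Since $k+1$ is even, the second size occurs at most once. Consequently,
$$w(G_k)\le\frac dk\qquad\text{for every divisor }d\ge2\text{ of }k.\tag{2}$$

So every group fits into one bin, and the groups with $3\mid k$ are light. We put these light groups into the spare room of other bins.

**Lemma 1** *If $A$ is irreducible and $n\ge2$, then the large items fit into $n$ bins with loads at most 1.*

*Proof* Take one bin labelled 3 and one bin labelled $k$ for each $k\in\mathbb N$ coprime to 6. Distribute all items of $A$ as follows.

| Label | Contents | Load at most |
|---|---|---|
| $1$ | items of size $\frac12$, and $G_9$, $G_{21}$ | $\frac12+\frac13+\frac17=\frac{41}{42}$ |
| $3$ | items of sizes $\frac13$, $\frac16$, $\frac14$ | $\frac23+\frac14=\frac{11}{12}$ |
| $5$ | items of size $\frac15$, and $G_{15}$ | $\frac45+\frac15=1$ |
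| $k=25,55,85,\dots$ | $G_k$ and $G_{k+2},G_{k+8},G_{k+14},G_{k+20},G_{k+26}$ | $\frac5k+5\cdot\frac3k\le\frac45$ |
| any other label $k$ | $G_k$ | $1$ |

The load bounds follow from the multiplicity bound and (2). In the second row, the sizes $1/3$ and $1/6$ cannot both occur, as they sum to $1/2$, so together they contribute at most $2/3$. In the fourth row, $k$ is a multiple of 5 and the other five indices are multiples of 3.

Every item is placed exactly once. The denominators $2,\dots,6$ appear in the first three rows, and every other item belongs to exactly one group $G_j$. If $3\nmid j$, this group lies in bin $j$. The remaining indices are $9,15,21$, which appear in the first and third rows, and $27,33,39,\dots$, which the fourth row takes five at a time.

By the table, an item $1/q$ always lies in a bin with label at most $q$. So the large items use only labels up to $3(n-1)$. Each of the triples $\{1,2,3\},\{4,5,6\},\dots$ contains exactly one integer coprime to 6. Counting the label 3 as well, the large items occupy at most $(n-1)+1=n$ bins. □

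**Theorem 1** *Let $A$ be a finite multiset of unit fractions and let $n\in\mathbb N$.*

*(a) If $w(A)\le n-1/3$, then $A$ can be distributed over $n$ bins with loads at most 1.*

*(b) If $w(A)\ge n+1/3$, then $A$ can be distributed over $n$ bins with loads at least 1.*

*Proof* By Reductions 1 and 2 and Lemma 1, every admissible pair is solvable. The $n$ loads sum to $w(A)$. Hence they cannot all be at least 1 in case (a), and they cannot all be at most 1 in case (b). □

**Theorem 2** *Every $E\in\mathcal{DC}$ satisfies $\Delta^{CSP}(E)<4/3$.*

*Proof* Put $n=\lceil l^\top b+1/3\rceil$. Theorem 1(a) gives $z^{CSP}(E)\le n$. By (1),
$$\Delta^{CSP}(E)\le n-l^\top b<\tfrac43.\qquad\square$$

## 5 The SSP case

The second half of Theorem 1 gives the corresponding bound for skiving.

**Theorem 3** *Every $E\in\mathcal{DC}$ satisfies $\Delta^{SSP}(E)<4/3$.*

*Proof* Put $n=\lfloor l^\top b-1/3\rfloor$. Then $z^{SSP}(E)\ge n$, trivially if $n\le0$ and by Theorem 1(b) otherwise. By (1),
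$$\Delta^{SSP}(E)\le l^\top b-n<\tfrac43.\qquad\square$$

## 6 Conclusions

For divisible instances, the strict bound 4/3 for both problems follows from one explicit packing and one greedy step. The proof also explains the constant. Apart from one extra bin, the packing needs a bin only for each integer coprime to 6, and these integers have density 1/3. It does not recover the sharper margins 2/7 and 9/31 of Fang and Chen (2008) and Zhang and Yuan (2013). Whether those have equally short proofs is a natural further question.
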